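# Faster Minimum Augmentation of Edge-Connectivity with Monotone Requirements Different from One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,E)$ be an undirected multigraph, and let $r$ be a nonnegative integer set-function whose value never decreases on passing to a nonempty subset. We seek a smallest set of new edges that gives every $\emptyset\ne X\subset V$ degree at least $r(X)$. The problem is NP-hard in general. If $r$ never takes the value 1, an algorithm of Ishii solves it in $O(n^4(m+n\log n+q))$ time, where $n=|V|$, $m$ is the number of adjacent vertex pairs, and $q$ is the time for one evaluation of $r$. Under the same assumption, we reduce the problem to $O(\log n)$ computations of extreme sets, two cactus computations and $O(n\log n)$ evaluations of $r$. This gives a deterministic $O(n(m+n\log n+q)\log n)$ time algorithm. If the edge multiplicities and the requirements are polynomially bounded, it also gives a Monte Carlo algorithm running in $\tilde O(m+nq)$ time.

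*Key words:* undirected graph, connectivity augmentation problem, monotone requirement, edge-splitting, extreme set

## 1 Introduction

Connectivity augmentation asks how few links must be added to a network to make it sufficiently robust. Given a multigraph $G=(V,E)$ and a requirement $r(X)$ for each $\emptyset\ne X\subset V$, we look for a smallest set $F$ of new edges such that at least $r(X)$ edges of $G+F$ leave each $X$.

The case of constant $r$ is the *edge-connectivity augmentation problem* (ECAP), solved by Watanabe and Nakamura [17]. Frank [7] solved the version with requirements on vertex pairs by edge-splitting. For ECAP, fast algorithms are based on *extreme sets*. They include the randomized $\tilde O(n^2)$ algorithm of Benczúr and Karger [1] and the deterministic $O(mn+n^2\log n)$ algorithm of Nagamochi [13]. Cen, Li and Panigrahi [5] reached randomized near-linear time for polynomially bounded data.

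In the *node-to-area* problem (NAECAP), we are given a family $\mathcal W$ of vertex sets with requirements $r'(W)$. Each $W\in\mathcal W$ must be joined to every vertex outside it by $r'(W)$ edge-disjoint paths. This corresponds to
$$r(X)=\max\{r'(W)\mid W\in\mathcal W,\ W\cap X=\emptyset\},\tag{1.1}$$
where the empty maximum is 0. Miwa and Ito [12] proved that NAECAP is NP-hard when all requirements are 1. For requirements at least 2, Ishii and Hagiwara [10] solved it in $O(n^3|\mathcal W|(m+n\log n))$ time.

Ishii [9] studied the problem for an arbitrary *monotone* function $r$ given by an oracle (MECAP). Assuming that $r$ avoids the value 1, he proved a min-max theorem and gave an $O(n^4(m+n\log n+q))$ time algorithm. Grappe and Szigeti [8] found a short proof of a min-max theorem for the equivalent semi-monotone formulation. Hypergraph versions were studied by Bernáth and Király [4] and by Bérczi et al. [2]. To our knowledge, the time bounds of [9,10] have not been improved.

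In this paper, under the same assumption, we improve the bound of [9] by a factor of $n^3/\log n$ deterministically. For polynomially bounded data we obtain randomized $\tilde O(m+nq)$ time, and near-linear time for NAECAP with requirements at least 2. Up to logarithmic factors and the cost of the oracle, this matches the bound of [5] for ECAP.

The algorithm of [9] tests $O(n^2)$ splittings one after another, and each test computes extreme sets in $n+1$ graphs. We instead split many pairs at once, without regard to feasibility, and then withdraw some of them. One computation of extreme sets repairs all violations of one kind. The remaining violations form a chain, which we repair by a halving procedure. Suitable pairings make geometric progress in spite of the withdrawals. We rely on the structural theorems of [9] for the last few edges and for the proof of optimality.

The paper is organized as follows. Section 2 defines the problem and the subroutines. Section 3 gives the lower bound and our main theorem. Section 4 describes the algorithm, and Section 5 proves its correctness and time bound. Section 6 contains concluding remarks.

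## 2 Problem Definition

Let $G=(V,E)$ be an undirected multigraph with $n\ge2$ vertices. A class of parallel edges, called a *bundle*, is stored as one edge with a multiplicity, and $m$ is the number of bundles. Arithmetic operations take unit time. We write $\subset$ for proper inclusion, and $\tilde O$ hides factors polylogarithmic in $n$.

Let $d_G(X,Y)$ be the number of edges between disjoint sets $X$ and $Y$, and let $d_G(X)=d_G(X,V-X)$. In every graph the degree function satisfies
$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\tag{2.1}$$
$$d(X)+d(Y)\ge d(X-Y)+d(Y-X).\tag{2.2}$$
For three sets $X_1,X_2,X_3$, let $I$ be their intersection, $O$ the complement of their union, and $P_j$ the part of $X_j$ lying in neither of the other two. Then
$$\sum_{j=1}^3d(X_j)\ge\sum_{j=1}^3d(P_j)+d(I)+2d(I,O).\tag{2.3}$$

A function $r:2^V\to Z^+$, where $Z^+$ denotes the nonnegative integers, is *monotone* if $r(X')\ge r(X)$ whenever $\emptyset\neq X'\subseteq X$.

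**Problem (MECAP).** Given $G$ and a monotone $r$, find a smallest multiset $E^*$ of new edges with $d_{G+E^*}(X)\ge r(X)$ for all $\emptyset\ne X\subset V$.

The value $r(V)$ is irrelevant, so we set $r(V)=0$. As in [9], we assume that
$$r(X)\ne1\quad\text{for all }\emptyset\ne X\subset V.\tag{2.4}$$
A set is passed to the oracle as a segment of an array of vertices, and $q\ge1$ bounds the time to read it and return its value.

A nonempty proper vertex subset $X$ is *extreme* if $d(X')>d(X)$ for all $\emptyset\ne X'\subset X$. The extreme sets form a laminar family containing all singletons. Every nonempty proper subset $X$ contains an extreme set of degree at most $d(X)$.

In a connected graph with a specified root, consider the minimum cuts, viewed as vertex sets avoiding the root. By (2.1), the maximal ones are disjoint. They are obtained from a cactus representation of the minimum cuts by deleting the node of the root and taking components.

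**Theorem 1** *The extreme sets of a multigraph, and a cactus for the minimum cuts of a connected multigraph, can each be computed*

(i) *deterministically in $O(mn+n^2\log n)$ time* [13,14]*;*

(ii) *by a Monte Carlo algorithm in $\tilde O(m+n)$ time, if the multiplicities are polynomially bounded* [5,11]*.* $\square$

We measure work in *passes*. A pass computes the extreme sets of a graph with at most $n+1$ vertices and $m+O(n\log n)$ bundles. It may also evaluate $r$ on a laminar family of subsets of $V$ and perform $O(m+n\log n)$ further operations. These operations suffice to obtain the degrees of all extreme sets, using lowest common ancestors.

## 3 Lower Bound on the Optimal Value

Let $opt(G,r)$ denote the optimal value. For $\emptyset\ne X\subset V$, put
$$p(X)=\max\{0,\ r(X)-d_G(X),\ r(V-X)-d_G(X)\}.$$
Let $\alpha(G,r)$ be the maximum of $\sum_{X\in\mathcal X}p(X)$ over families $\mathcal X$ of disjoint nonempty proper subsets. A solution has at least $p(X)$ edges leaving $X$, so
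$$opt(G,r)\ge\lceil\alpha(G,r)/2\rceil.\tag{3.1}$$
Ishii [9] proved that, under (2.4), the gap in (3.1) is at most one, and he characterized the instances with a gap. Our main result is the following.

**Theorem 2** *Let $r$ be monotone and satisfy* (2.4)*. Then MECAP reduces deterministically to $O(\log n)$ passes and at most two cactus computations, with $O(n\log n)$ evaluations of $r$ in total. An optimal solution can be found*

(i) *deterministically in $O(n(m+n\log n+q)\log n)$ time, for arbitrary multiplicities and requirements;*

(ii) *with high probability in $\tilde O(m+nq)$ time, if the multiplicities and requirements are bounded by a polynomial in $n$.*

**Corollary 3** *Consider NAECAP with $r'(W)\ge2$ for all $W\in\mathcal W$, and let $N=\sum_{W\in\mathcal W}|W|$. It can be solved deterministically in $O(n(m+n\log n)\log n+N\log^2n)$ time. For polynomially bounded multiplicities and requirements, it can be solved with high probability in $\tilde O(n+m+N)$ time.*

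## 4 Edge-Splittings and Algorithm

### 4.1 Extensions

We work in the edge-splitting framework of Frank [7]. An *extension* is a graph $H$ on $V\cup\{s\}$, where $s$ is a new vertex. An edge $(s,v)$ is called a *token* at $v$. Let $t(X)$ be the number of tokens in $X$, and let $T=t(V)$. For $\emptyset\ne X\subseteq V$, define
$$
\begin{aligned}
g(X)&=r(X)-d_{H-s}(X),\\
a(X)&=t(X)-g(X)=d_H(X)-r(X),\\
b(X)&=t(V-X)-g(X)=d_H(X\cup\{s\})-r(X).
\end{aligned}
$$
We call $H$ *weakly feasible* if $a\ge0$, and *feasible* if also $b\ge0$. A feasible extension is *critical* if deleting any token destroys feasibility. A set $X$ is *tight* if $a(X)=0$, and *violated* if $b(X)<0$.

Feasible extensions with $H-s=G$ are the $p$-extensions of [9]. They satisfy $T\ge\alpha(G,r)$, so equality implies criticality.

**Theorem 4** *A feasible extension with $H-s=G$ and $T=\alpha(G,r)$ can be found in $O(\log n)$ passes.*

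### 4.2 Edge-splitting theorems

A *pairing* $F$ is a collection of disjoint pairs of tokens. We also regard it as a multiset of edges on $V$, with loops allowed, stored in bundles. *Splitting* $F$ deletes its tokens and adds its edges. The resulting extension is $H_F$, and its functions carry the subscript $F$. If $i_F(X)$ is the number of pairs with both ends in $X$, then
$$a_F(X)=a(X)-2i_F(X),\qquad b_F(X)=b(X)-2i_F(V-X).\tag{4.1}$$

A pairing $F$ is *admissible* if $H_F$ is feasible, and *complete* if it uses all tokens. An admissible pairing is *maximal* if $H_F$ has no admissible pair. By (4.1), a subset of an admissible pairing is admissible, and admissible splitting preserves criticality.

We use the following known results. The bound $g\le1$ in (i) is due to Nutov [16]. The rest of (i) is from Theorem 16 of [9], and (ii) is Lemma 17 of [9]. The conditions in (iii) imply property (P\*) of [9], so (iii) follows from Theorem 10 and Lemma 6 there.

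**Theorem 5** [9,16] *Assume* (2.4)*, and let $H$ be a critical extension.*

(i) *If $T>0$ and no pair is admissible, then $g\le1$ and $T\in\{3,4\}$. If $T=4$, some component $C$ of $H-s$ contains exactly three tokens.*

(ii) *In the case $T=4$ of* (i)*, replace any edge $(u,v)$ of $H-s$ outside $C$ by tokens at $u$ and $v$. Then some token in $C$ and some token outside $C$ form an admissible pair.*

(iii) *Suppose that $H-s=G$, that $T$ is even, and that exactly one component $C^*$ of $G$ has exactly one token, say $z$. Suppose also that $z$ lies in a tight subset of $C^*$, and that every token forming an admissible pair with $z$ lies in a component $W$ with $t(W)=2$ and $r(W)>0$. Then $opt(G,r)\ge\alpha(G,r)/2+1$.* $\square$

Our algorithm rests on the next two theorems.

**Theorem 6** *Assume* (2.4)*. For a critical extension, a maximal admissible pairing with $O(n\log n)$ bundles can be found in $O(\log n)$ passes.*

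**Theorem 7** *Assume* (2.4)*. Let $H$ be the extension of Theorem 4, and suppose that the pairing of Theorem 6 leaves four tokens. Then we can either find a complete admissible pairing of $H$ or conclude that $opt(G,r)\ge\alpha(G,r)/2+1$. This takes $O(\log n)$ passes, two cactus computations and $O(n)$ further evaluations of $r$.*

**Algorithm FAST-AUG**

*Input:* A multigraph $G$ and a monotone function $r$ satisfying (2.4).

*Output:* An optimal solution of MECAP.

*Step 1:* Construct $H$ by Theorem 4.

*Step 2:* Find a maximal admissible pairing $F$ by Theorem 6.

*Step 3:* If four tokens remain, apply Theorem 7. If it finds a complete admissible pairing, replace $F$ by that pairing.

*Step 4:* Output $F$ together with a path through the remaining tokens, if there are any.

The output is feasible. Indeed, $g_F\le1$, and a set with $g_F=1$ has remaining tokens on both sides, so the path crosses it. If zero or three tokens remain, the output has $\lceil\alpha(G,r)/2\rceil$ edges and is optimal by (3.1). If four remain, it has $\alpha(G,r)/2+1$ edges and is optimal by Theorem 7.

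## 5 Correctness of algorithm FAST-AUG

We first develop the tools for testing and repairing extensions. Sections 5.1–5.3 then prove Theorems 4, 6 and 7, and Section 5.4 derives the time bounds. All pairings that we construct have $O(n\log n)$ bundles.

If $X-Y$ and $Y-X$ are both nonempty, monotonicity and (2.2) give
$$g(X)+g(Y)\le g(X-Y)+g(Y-X).\tag{5.1}$$
Monotonicity also gives the following fact.

(E) Every $\emptyset\ne X\subset V$ contains an extreme set $X'$ of $H-s$ with $g(X')\ge g(X)$. Every $\emptyset\ne X\subseteq V$ contains an extreme set $X''$ of $H$ with $a(X'')\le a(X)$.

In particular, one pass tests weak feasibility. One pass also finds an inclusionwise minimal maximizer of $g$ among the nonempty proper subsets of $V$.

**Lemma 8** *In a weakly feasible extension, the violated sets form a chain, and two tight sets with a common token are nested.*

**PROOF.** If $X$ and $Y$ are not nested, (5.1) gives $g(X)+g(Y)\le t(X-Y)+t(Y-X)$. Two violated sets contradict this, because $g(X)>t(V-X)\ge t(Y-X)$, and symmetrically for $Y$. For two tight sets the inequality forces $t(X\cap Y)=0$. $\square$

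Ishii [9, Lemma 28] searches for violated sets by tying $s$ to each vertex in turn. It is enough to tie $s$ to one suitably chosen set.

**Lemma 9** *Let $H$ be weakly feasible.*

(i) *Given $\emptyset\ne S\subset V$, one pass decides whether a violated set contains $S$, and if so finds one minimizing $b$.*

(ii) *Two passes either show that $H$ is feasible or find a violated set minimizing $b$.*

**PROOF.** (i) Contract $S\cup\{s\}$ to one vertex and compute the extreme sets. If $X\supseteq S$ is violated, the image of $X\cup\{s\}$ contains an extreme set $W$ of degree at most $d_H(X\cup\{s\})<r(X)$. If $W$ avoided the contracted vertex, we would have $a(W)<0$. Hence $W$ corresponds to $X'\cup\{s\}$ with $S\subseteq X'\subseteq X$ and $b(X')\le b(X)$. So it suffices to inspect the extreme sets containing the contracted vertex.

(ii) Find a maximizer $Y$ of $g$, and let $X$ be violated. If $X$ and $Y$ were not nested, (5.1) would give $g(X)\le g(Y-X)\le t(V-X)$, a contradiction. If $X\subseteq Y$, then $b(Y)\le b(X)$. Thus a negative minimum of $b$ is attained at a superset of $Y$, and we apply (i) with $S=Y$. $\square$

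Consequently, three passes test whether a pairing is admissible. The next two lemmas repair a pairing that is not.

**Lemma 10** *Let $H$ be weakly feasible and let $F$ be any pairing. One pass finds $F'\subseteq F$ and a family $\mathcal X$ of disjoint sets such that*

(i) *$H_{F'}$ is weakly feasible;*

(ii) *every pair of $F-F'$ lies inside a member of $\mathcal X$, and every member contains such a pair;*

(iii) *$i_{F'}(X)=\lfloor a(X)/2\rfloor$ for all $X\in\mathcal X$.*

**PROOF.** Start with $F'=F$. Visit the extreme sets of $H_F$ that avoid $s$, subsets before supersets. Whenever $i_{F'}(X)>\lfloor a(X)/2\rfloor$, withdraw pairs inside $X$ until equality holds. Let $\mathcal X$ consist of the maximal sets at which a withdrawal occurs. Laminarity gives (ii) and (iii).

For (i), let $\emptyset\ne X\subseteq V$. By (E), $X$ contains a visited set $X''$ with $a_F(X'')\le a_F(X)$. Every pair withdrawn inside $X''$ is also inside $X$. Therefore $a_{F'}(X)\ge a_{F'}(X'')\ge0$.

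To implement the visits, assign each bundle to the smallest visited set containing it, and concatenate lists and add counts going up the tree. A visit removes some whole bundles and reduces at most one more, so the work is linear. $\square$

For a feasible extension $H$ and a pairing $F$, put $\kappa(X)=\lfloor b(X)/2\rfloor$ and
$$\delta(F)=\max_{\emptyset\ne X\subseteq V}\{i_F(V-X)-\kappa(X)\}=\max_{\emptyset\ne X\subseteq V}\lceil-b_F(X)/2\rceil.$$
The choice $X=V$ shows that $\delta(F)\ge0$. At least $\delta(F)$ pairs must be withdrawn to make $F$ admissible. Writing $e_F(X)$ for the number of pairs with at least one end in $X$, define
$$\rho(F)=|F|-\delta(F)=\min_{\emptyset\ne X\subseteq V}\{e_F(X)+\kappa(X)\}.\tag{5.2}$$

**Lemma 11** *Let $H$ be feasible and $H_F$ weakly feasible.*

(i) *An admissible subset of $F$ of size $\rho(F)$ can be found in $O(\log n)$ passes.*

(ii) *For each integer $\ell\ge1$, an admissible subset of size at least $\rho(F)-\lceil|F|/2^\ell\rceil$ can be found in $O(\ell)$ passes.*

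**PROOF.** Let $\mathcal C$ consist of $V$ and the violated sets of $H_F$. It is a chain by Lemma 8, and we do not compute it. For each $F'\subseteq F$, the extension $H_{F'}$ is weakly feasible and its violated sets belong to $\mathcal C$. Hence only members of $\mathcal C$ matter in $\delta(F')$ and $\rho(F')$. By Lemma 9(ii), two passes find a member attaining these values.

We maintain disjoint parts $P,Q$ of $F$ with
$$\delta(P)=0,\qquad \rho(P\cup Q)\ge\rho(F),\tag{5.3}$$
starting from $P=\emptyset$ and $Q=F$. In one iteration, partition $Q$ into $Q_1$ and $Q_2$, and find $X_j\in\mathcal C$ attaining $\rho(P\cup Q_j)$ for $j=1,2$. Choose the indices so that $X_2\subseteq X_1$. Let $Q_1'$ consist of the pairs of $Q_1$ with an end in $X_1$. Replace $P$ by $P'=P\cup Q_1'$, and $Q$ by $Q_2$.

We first check that $\delta(P')=0$. Let $X\in\mathcal C$. If $X\supseteq X_1$, then $i_{P'}(V-X)=i_P(V-X)\le\kappa(X)$. If $X\subseteq X_1$, all pairs of $Q_1-Q_1'$ lie inside $V-X$. By the choice of $X_1$,
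$$
\begin{aligned}
i_{P'}(V-X)-\kappa(X)&\le\delta(P\cup Q_1)-|Q_1-Q_1'|\\
&=i_P(V-X_1)-\kappa(X_1)\le0.
\end{aligned}
$$

Next we check the second part of (5.3). If $X\subseteq X_1$, no discarded pair has an end in $X$, so the term of $X$ in (5.2) is unchanged. If $X\supseteq X_1$, the choice of $X_2$ and the inclusion $X_2\subseteq X_1$ give
$$
\begin{aligned}
e_{P'\cup Q_2}(X)+\kappa(X)&=e_{P\cup Q_2}(X)+\kappa(X)+|Q_1'|\\
&\ge e_{P\cup Q_2}(X_2)+\kappa(X_2)+e_{Q_1}(X_2)\ \ge\ \rho(P\cup Q).
\end{aligned}
$$
Thus (5.3) is preserved.

For (ii), halve the number of pairs in each iteration and return $P$ after $\ell$ iterations. We have $|P|\ge\rho(P\cup Q)-|Q|$, as required.

For (i), halve the number of bundles until $Q$ has at most one bundle. Since $\delta(P)=0$, this bundle lies inside $V-X$ for every violated set $X$ of $H_{P\cup Q}$, and $\delta(P\cup Q)\le|Q|$. Withdrawing $\delta(P\cup Q)$ of its pairs leaves an admissible pairing of size $\rho(P\cup Q)\ge\rho(F)$. No admissible subset of $F$ is larger than $\rho(F)$. $\square$

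### 5.1 Proof of Theorem 4

Start without tokens, and visit the extreme sets of $G$, subsets before supersets. Whenever $t(X)<g(X)$, add the missing number of tokens at a vertex of $X$. By (E), the resulting extension is weakly feasible. The maximal sets at which tokens were added form a family $\mathcal Y$ of disjoint tight sets containing all tokens. If no set is violated, then $T=\sum_{Y\in\mathcal Y}g(Y)\le\alpha(G,r)$, and we are done.

Otherwise compute $\Delta=-\min b>0$ by Lemma 9(ii). Order the vertices as $v_1,\dots,v_n$. By binary search with Lemma 9(i), find the least $i$ such that no violated set contains $\{v_1,\dots,v_i\}$. The largest violated set contains $v_1,\dots,v_{i-1}$, so $v_i$ lies in no violated set. Adding $\Delta$ tokens at $v_i$ therefore makes the extension feasible.

It remains to show that $\alpha(G,r)\ge T+\Delta$, with all quantities taken before this addition. Let $X$ be an inclusionwise minimal minimizer of $b$.

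Suppose that $X\subseteq Y$ for some $Y\in\mathcal Y$. Then $g(Y)=t(Y)\ge g(X)$, so $Y$ also minimizes $b$. Hence $p(Y)+p(V-Y)\ge2g(Y)=T+\Delta$.

Otherwise, we claim that every $Y\in\mathcal Y$ meeting $X$ is contained in $X$. If not, (5.1) gives
$$g(X-Y)\ge g(X)+t(Y)-t(Y-X)=g(X)+t(X\cap Y).$$
Then $b(X-Y)\le b(X)$, contrary to minimality. Now the members of $\mathcal Y$ inside $X$, together with $V-X$, have total $p$-value at least $t(X)+g(X)=T+\Delta$. $\square$

### 5.2 Proof of Theorem 6

Number the tokens $0,\dots,T-1$ so that the tokens of each extreme set of $H-s$ are consecutive. We call this a *tree order*. One pass computes it implicitly, as an order of the vertices.

Pairing opposite elements of such an order is a classical device for increasing connectivity by one [6,15]. We apply it repeatedly to a doubled instance, where parity causes no difficulty. This makes the number of remaining tokens independent of the magnitude of the data.

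**Lemma 12** *For a critical extension $H$, an admissible pairing with $O(n\log n)$ bundles that leaves $O(n\log n)$ tokens can be found in $O(\log n)$ passes.*

**PROOF.** By criticality, a vertex $v$ carrying a token lies in a set $X$ with $a(X)=0$, or outside a set $X$ with $b(X)=0$. In both cases, feasibility shows that the side containing $v$ has at most half of the tokens. Thus $t(v)\le T/2$.

Double all edges of $H$ to obtain $H'$. Define $r^*(X)=2r(X)$ for $|X|\ge2$, and $r^*(\{v\})=d_{H'}(v)$. The function $r^*$ is monotone, and $H'$ is feasible for it because $t(v)\le T/2$. All singletons are tight, and all values of $a$ are even. We construct a complete admissible pairing for this instance.

*Keeping weak feasibility.* Call two tokens equivalent if they lie in a common tight set. By Lemma 8, this is an equivalence relation, and each class is the set of tokens of some tight set $A$. By (E), $A$ contains an extreme set $A'$ of the current graph on $V$ with $t(A')\ge g(A')\ge g(A)=t(A)$. So each class is an interval of a tree order. Initially there are at most $n$ classes.

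In one round, compute a tree order of the current $T$ tokens and pair token $i$ with token $i+T/2$ for $0\le i<T/2$. This pairing has $O(n)$ bundles. Apply Lemma 10 and split the surviving pairs. Tight sets remain tight, so the remaining tokens of an old class lie in a single new class. Since $a$ is even, every member of the family $\mathcal X$ of Lemma 10 becomes tight. Hence every remaining token is now equivalent to its withdrawn partner.

Two partners belong to the same old class only if that class has more than $T/2$ tokens. Thus every new class, with at most one exception, contains tokens from two old classes. The number of classes falls from $\tau$ to at most $(\tau+1)/2$. After $\lceil\log_2n\rceil$ rounds, at most one class remains.

*Completing the pairing.* Let $F$ be the union of the pairings split so far, and let $L$ tokens remain. If $L=0$, then $F$ is complete and admissible. Otherwise all these tokens lie in a tight set $A$, so $b_F(A)=-L$. Since $-b_F(X)\le g_F(X)\le L$ for all $X$, we have $\delta(F)=L/2$.

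Lemma 11(i) makes $F$ admissible by withdrawing $L/2$ pairs. These must all lie inside $V-A$. The resulting feasible extension satisfies
$$t(A)=t(V-A)=g(A)=L.$$
Match the $L$ old tokens with the $L$ released tokens, in vertex order, so that only $O(n)$ bundles arise.

At least $|t(X-A)-t(X\cap A)|$ of the new pairs leave a set $X$. This number is $t(X)\ge g(X)$ if $X\subseteq A$, and $t(V-X)\ge g(X)$ if $X\supseteq A$. In all other cases (5.1) gives
$$g(X)\le t(X-A)+t(A-X)-t(A)=t(X-A)-t(X\cap A).$$
We have obtained a complete admissible pairing $F^*$ of $H'$ with $O(n\log n)$ bundles.

*Rounding.* Halve the multiplicity of each bundle of $F^*$, rounding down. Since $r^*\ge2r$, (4.1) shows that the result is an admissible pairing of $H$. The number of unused tokens equals the number of bundles of odd multiplicity in $F^*$. $\square$

The next lemma is where (2.4) enters. Its coloring is a weak cover in the sense of [2,3], and its use of (2.3) follows the usual argument for a single splitting [7,9]. We make no attempt to optimize the constants.

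**Lemma 13** *Assume* (2.4)*. For a feasible extension with $T\ge1200$, an admissible pairing of size at least $T/600$ can be found in $O(1)$ passes.*

**PROOF.** We first find a pairing $F'$ such that $H_{F'}$ is weakly feasible and
$$\rho(F')\ge T/180-1.\tag{5.4}$$
Let $Y$ be an inclusionwise minimal maximizer of $g$, and put $K=g(Y)$.

*Case 1: $K\le T/45$.* Let $h=\lfloor T/4\rfloor$, and color the tokens of a tree order by their residues modulo $h$. An extreme set $X'$ holds an interval of at least $g(X')$ tokens, and $g(X')\le h$. By (E), every set $X$ therefore contains at least $g(X)$ colors. If $\chi(X)$ is the number of colors in $X$, then
$$a(X)\ge t(X)-\chi(X).\tag{5.5}$$

For $j=1,2,3$, let $F_j$ pair token $i$ with token $i+jh$ for $0\le i<h$. By (5.5), $a(X)\ge i_{F_j}(X)$. Call a pair *bad* if it lies inside a set with $a\le1$, and *good* otherwise.

For each $i$, one of its three pairs is good. Suppose instead that $X_j$ contains tokens $i$ and $i+jh$ and has $a(X_j)\le1$, for $j=1,2,3$. By (5.5), $X_j$ contains no third token of that color. So the sets $P_j$ in (2.3) are nonempty, and $d_H(P_j)\ge r(X_j)$. Also $r(X_1)\ge d_H(X_1)-1\ge1$, so (2.4) gives $d_H(I)\ge r(X_1)\ge2$. Token $i$ joins $I$ to $s\in O$. Applying (2.3) in $H$, we get the contradiction
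$$\sum_j r(X_j)+3\ \ge\ \sum_jd_H(X_j)\ \ge\ \sum_jr(X_j)+4.$$

Hence some $F_j$ has at least $h/3$ good pairs. Apply Lemma 10 to each $F_j$. A member $X\in\mathcal X$ containing a good pair has $a(X)\ge2$, so it retains $\lfloor a(X)/2\rfloor\ge a(X)/3\ge i_{F_j}(X)/3$ pairs. The largest result $F'$ therefore has at least $h/9$ pairs. Finally, $-b_{F'}\le g_{F'}\le g\le T/45$, so $\delta(F')\le T/45$. This proves (5.4).

*Case 2: $K>T/45$.* Both $Y$ and $V-Y$ contain at least $K$ tokens. Let $F$ consist of any $K$ disjoint pairs joining them, and obtain $F'$ and $\mathcal X$ from Lemma 10. Each $X\in\mathcal X$ meets both $Y$ and $V-Y$.

If $Y\not\subseteq X$, minimality gives $g(Y-X)\le K-1$. Then (5.1) yields $g(X)\le t(X-Y)-1$, so $a(X)\ge t(X\cap Y)+1\ge i_F(X)+1$. At least half of the pairs inside such a set survive. At most one member of $\mathcal X$ contains $Y$, and it has $a(X)\ge t(X-Y)\ge i_F(X)$. Hence $|F'|\ge(K-1)/2$.

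We claim that $b(X)\ge i_F(V-X)$ for every $X$. If $X\supseteq Y$, the right side is zero. If $X\subseteq Y$, then $g(X)\le K\le t(V-Y)$ gives $b(X)\ge t(Y-X)$. Otherwise (5.1) gives $g(X)\le t(Y-X)$, so $b(X)\ge t(V-X-Y)$. Every pair inside $V-X$ has one token in $Y-X$ and one in $V-X-Y$, so the claim follows.

Thus $\delta(F')\le\lceil|F'|/2\rceil$ and $\rho(F')\ge(K-3)/4$, which again proves (5.4).

In either case, apply Lemma 11(ii) with $\ell=8$. Since $|F'|\le T/2$, the resulting admissible pairing has size at least
$$T/180-T/512-2\ \ge\ T/300-2\ \ge\ T/600.\qquad\square$$

**PROOF of Theorem 6.** Apply Lemma 12. Then apply Lemma 13 repeatedly until fewer than 1200 tokens remain. Since only $O(n\log n)$ tokens remained after Lemma 12, this takes $O(\log n)$ rounds and adds $O(n\log n)$ pairs. Finally, split admissible pairs one at a time for as long as possible. This needs $O(1)$ tests. $\square$

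### 5.3 Proof of Theorem 7

Let $H$ be a critical extension with $H-s=G$, and let $F$ be a maximal admissible pairing that leaves four tokens. By Theorem 5(i), $g_F\le1$, three tokens $v_1,v_2,v_3$ lie in a component $C$ of $G+F$, and the fourth token $z$ lies outside $C$. We use the same letters for the tokens and their vertices.

The algorithm of [9] may now need a linear number of exchanges and admissibility tests. We show that one exchange suffices, and that all the tests can be made together.

We use the following observation, which is part of [9, Lemma 14].

(C) In a weakly feasible extension, a set $X$ with $r(X)>0$ and $a(X)\le1$ induces a connected graph.

Indeed, if $X$ had two nonadjacent parts, its degree would be at least $2r(X)\ge r(X)+2$.

The next lemma makes explicit the structure underlying the proof of [9, Theorem 16].

**Lemma 14** *There is an integer $k\ge2$ with the following properties.*

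(i) *$d_{H_F}(X)\ge k$ for every $\emptyset\ne X\subset C$.*

(ii) *$d_{H_F}(X)\ge3$ for every $\emptyset\ne X\subseteq C$ with $r(X)=0$.*

(iii) *If $\emptyset\ne D\subset C$ and $b_F(D)\le1$, then $D$ contains at least two of $v_1,v_2,v_3$, and $r(D)\le k$.*

**PROOF.** Write $d=d_{G+F}$. The pair $\{z,v_j\}$ is not admissible, and by (C) it lies in no set with $a_F\le1$. So some set $D_j$ avoids $z$ and $v_j$ and has $b_F(D_j)\le1$. Since $g_F\le1$, this set contains the other two tokens and has $g_F(D_j)=1$. By (C), $D_j\subseteq C$. Put $A_j=C-D_j$ and $k_j=r(D_j)$, so that $d(A_j)=k_j-1$.

Apply (2.3) to $A_1,A_2,A_3$, and let $\{i,j,l\}=\{1,2,3\}$. The set $P_j$ contains $v_j$ and lies in $D_i\cap D_l$, so $d(P_j)\ge\max\{k_i,k_l\}-1$. It follows that the $k_j$ have a common value $k\ge2$, and that $d(A_1\cap A_2\cap A_3)=0$. As $C$ is connected, this intersection is empty.

Hence $A_i\cap A_l\subseteq D_j$. This set has no token, so its degree is at least $k$ if it is nonempty. Also $d(A_i\cup A_l)=d(D_i\cap D_l)\ge k-1$. By (2.1), $A_i\cap A_l$ must be empty. Thus the $A_j$ are disjoint, and
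$$r(A_j)=r(C-A_j)=d_{H_F}(A_j)=k.$$
Each $A_j$ is connected by (C).

(i) If $X$ misses some $A_j$, then $r(X)\ge k$. If $X$ contains all three, then $C-X$ has no token, and $d_{H_F}(X)\ge d_{H_F}(C-X)\ge k$. Otherwise, for some $j$, both $X-A_j$ and $A_j-X$ are nonempty. Then (2.2) gives $d_{H_F}(X)+k\ge2k$.

(ii) The set $X$ meets every $A_j$. For each $j$, either $X$ contains $v_j$, or an edge inside $A_j$ leaves $X$.

(iii) Let $D$ miss $c$ of the three tokens. Then $b_F(D)\le1$ gives $c\le g_F(D)\le1$. Suppose that $r(D)>k$, so that $D$ contains no $A_j$. Successively subtract $A_j$ from $D$, for all but one of the indices with $v_j\in D$. Each such $A_j-D$ is nonempty and has no token, so by (5.1) each subtraction increases $g_F$ by at least one. There are $2-c$ subtractions, and we reach a set with $g_F\ge2$, a contradiction. $\square$

**Lemma 15** *In $O(1)$ passes, we can find either a complete admissible pairing, or a maximal admissible pairing that leaves four tokens and has all its pairs inside its three-token component.*

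**PROOF.** Suppose that $F$ has a pair outside $C$. If possible, choose such a pair $e=(u,v)$ that is not a bridge of the component of $G+F$ containing $z$. Otherwise all such pairs are bridges of that component, and we choose one whose side avoiding $z$ contains no pair of $F$.

Withdraw $e$ and split a pair supplied by Theorem 5(ii), obtaining $F'$. If $F'$ is not maximal, it extends to a complete admissible pairing by Theorem 5(i). All of this needs $O(1)$ tests.

If $F'$ is maximal, its three-token component is $C\cup U$, where $U$ is a component of $G+F-e$ containing exactly two of the tokens $z,u,v$. Suppose that these are $u$ and $v$. Then $U$ is a component of $G+F$ without tokens, so $r(U)=0$. But $d_{H_{F'}}(U)=2$, which contradicts Lemma 14(ii) for $F'$.

Thus $U$ contains $z$ and exactly one end of $e$, so $e$ is a bridge of the component of $z$. By the choice of $e$, no pair of $F'$ lies outside $C\cup U$. $\square$

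From now on, assume that all pairs of $F$ lie inside $C$. Then $V-C$ is a union of components of $G$, and $z$ is its only token in $H$. Functions without a subscript refer to $H$.

For $j=1,2$, form $H_j$ from $H[C\cup\{s\}]$ by identifying $s$ and $v_j$ into a root. Splitting does not increase degrees, so by Lemma 14(i) every cut of $H_j$ has at least $k$ edges. Let $\mathcal M_j$ be the family of maximal minimum cuts of $H_j$ that avoid the root.

**Lemma 16** (i) *No set $D$ with $z\notin D$ has $b(D)=0$.*

(ii) *For a token $w\ne z$ of $H$, the pair $\{z,w\}$ is not admissible if and only if $w$ lies in a set $X\in\mathcal M_1\cup\mathcal M_2$ with $b(C-X)\le1$.*

**PROOF.** Let $z\notin D$ and $b(D)\le1$. If $D$ missed $C$, we would have $b(D)\ge b_F(D)=4-g_F(D)\ge3$. So $D'=D\cap C$ is nonempty, and
$$b(D')=1+d_H(C-D')-r(D')\le d_H(V-D)-r(D)=b(D).$$
If $D'=C$, feasibility and (2.4) give $r(C)=0$, so $b(D')=1$. Otherwise Lemma 14 gives
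$$k\le d_H(C-D')\le r(D')\le k,\tag{5.6}$$
and again $b(D')=1$. This proves (i).

The condition in (ii) is sufficient by (4.1). Conversely, suppose that $\{z,w\}$ is not admissible. By (C), there is a set $D$ avoiding both tokens with $b(D)\le1$. Since $w\in C-D'$, (5.6) applies. By Lemma 14(iii), $D'$ contains $v_j$ for some $j\in\{1,2\}$. Thus $C-D'$ is a minimum cut of $H_j$, of degree $k$, and it lies in some $X\in\mathcal M_j$. The set $C-X$ is a nonempty subset of $D'$, so $r(C-X)\ge k$ and $b(C-X)\le1$. $\square$

**PROOF of Theorem 7.** Apply Lemma 15, and assume that it does not return a complete pairing. By Lemma 16(ii), two cactus computations and $O(n)$ evaluations of $r$ determine all tokens that form an admissible pair with $z$ in $H$.

Let $W\subseteq C$ be a component of $G$ with $t(W)\le2$. Since $d_{H_F}(W)\le t(W)$, Lemma 14(ii) gives $r(W)>0$. Hence $t(W)=2$ by (2.4). In particular, the component of $z$ is the only component of $G$ with exactly one token.

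Suppose that $z$ has an admissible partner $w$ in a component with at least three tokens. Split $\{z,w\}$. In the new critical extension, no component of $G+(z,w)$ has exactly one token. Apply Theorem 6 to this extension, followed by Lemma 15 if four tokens remain. The second outcome of Lemma 15 would exhibit a union of components of $G+(z,w)$ with exactly one token, which is impossible. We therefore obtain a complete admissible pairing.

Otherwise, every admissible partner of $z$ lies in a component $W$ with $t(W)=2$ and $r(W)>0$. By criticality and Lemma 16(i), $z$ lies in a tight set. By (C), that set is contained in the component of $z$. All conditions of Theorem 5(iii) hold, and $opt(G,r)\ge\alpha(G,r)/2+1$. $\square$

### 5.4 Time complexity

**PROOF of Theorem 2.** Optimality was shown in Section 4. By Theorems 4, 6 and 7, algorithm FAST-AUG uses $O(\log n)$ passes, at most two cactus computations and $O(n)$ further evaluations of $r$.

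The queried sets can be supplied as array segments. The members of a laminar family are segments of one vertex list. The sets $C-X$ with $X\in\mathcal M_j$ are segments of a suitable list of $C$ written twice.

By Theorem 1(i), a pass takes $O(n(m+n\log n+q))$ time, which proves (i). Under the assumption of (ii), all auxiliary graphs have polynomially bounded multiplicities. By Theorem 1(ii), a pass then takes $\tilde O(m+nq)$ time. The families requested from the randomized subroutines are unique, so repeating each call $O(\log n)$ times and taking the majority makes all answers correct with high probability. $\square$

**PROOF of Corollary 3.** The function (1.1) is monotone and satisfies (2.4). The queries come in $O(\log n)$ batches, each consisting of $O(n)$ segments of a list in which every vertex occurs at most twice.

The vertices of an area $W$ cut this list into at most $2|W|+1$ gaps. Give each gap the weight $r'(W)$. The value of a queried segment is the largest weight of a gap containing it, or 0 if there is none. Sweep the left endpoints, keeping the gaps already started in a range-maximum tree indexed by their right endpoints. This answers a batch in $O((n+N)\log n)$ time. Substituting this for the oracle time in Theorem 2 gives both bounds. $\square$

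## 6 Concluding Remarks

For monotone requirements that avoid the value 1, we have reduced minimum edge-connectivity augmentation to $O(\log n)$ computations of extreme sets and two cactus computations. The reduction is deterministic, and the number of calls does not depend on the magnitude of the data. Faster algorithms for the two subroutines therefore carry over directly.

The number of evaluations of $r$ is optimal up to a factor $O(\log n)$. If $G$ has no edges and $r$ is zero except possibly for the value 2 on one singleton, then $\Omega(n)$ evaluations are needed to decide whether any edge must be added. We leave open whether $O(n)$ evaluations suffice within the same time bounds.
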